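# Constant-Size Neural Networks on Boolean Inputs: A Classification of Elementary Gate Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

DasGupta and Schnitger showed that the standard sigmoid, the exponential, the logarithm and the non-polynomial roots simulate one another when weights and Lipschitz constants are at most exponential in circuit size. We determine what remains of this equivalence when weights are unrestricted and inputs are Boolean. We ask only that bounded size be simulated by bounded size.

Fix finitely many of these gates and finitely many semialgebraic gates. Let $\gamma$ be continuous. We show that bounded-size circuits can decide a certain inequality involving $\gamma$, with arguments given in unary, only if $\gamma$ has an exact formula on some interval, in the fixed gates and semialgebraic operations.

This classifies the gates above completely, up to the addition of semialgebraic gates. The sigmoid, the logarithm and $t^{\sqrt2}$ are pairwise incomparable, and $t^\beta$ simulates $t^\alpha$ if and only if $\alpha\in\mathbb Q[\beta]$. The lower bounds hold for arbitrary depth and arbitrary real weights. They show that size is unbounded, but give no rate of growth.

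## 1 Introduction.

We use the circuits of (DasGupta and Schnitger, 1992). In a $\Gamma$-circuit, each internal node applies a gate from $\Gamma$ to a weighted sum of inputs, earlier nodes and the constant 1. The sink only forms such a sum, and the circuit *accepts* if this sum is non-negative. *Size* is the number of nodes other than inputs. Weights are arbitrary reals, and a gate returns 0 outside its domain.

We call a gate *algebraic* if it is a semialgebraic function. Such a gate may have any fixed number of arguments, each a weighted sum. Thresholds, splines, products, rational functions and roots with rational exponent are algebraic. The *elementary* gates are the algebraic ones together with

$$\sigma(t)=\frac1{1+e^{-t}},\qquad \exp t,\qquad \ln t,\qquad t^\beta\quad(t>0,\ \beta\in\mathbb R).$$

DasGupta and Schnitger proved that $\sigma$, $\exp$, $\ln$ and the non-polynomial roots are equivalent for circuits of size $s$, Lipschitz-bound $2^s$ and error $2^{-s}$. They also proved that unary squaring has $\sigma$-circuits of constant size but needs $\Omega(\log n)$ threshold gates. The second result gives a way to test the first: do the gates they found equivalent compute the same Boolean functions in constant size?

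**Definition 1.1**

**(a)** *$\Gamma_1$ simulates $\Gamma_2$ if for every $s$ there is an $s'$ such that every Boolean function, in any number of variables, with a $\Gamma_2$-circuit of size at most $s$ has a $\Gamma_1$-circuit of size at most $s'$.*

**(b)** *A real function is $\Gamma$-expressible on an interval if a single circuit, made of gates from $\Gamma$ and algebraic gates, computes it exactly on that interval.*

Part (a) is lenient. The size $s'$ may grow arbitrarily fast with $s$. Each Boolean function involves only finitely many inputs, so the simulating circuit may approximate, using weights as large as it likes. It may also weight the input bits in ways unrelated to the original circuit. We show that a simulation nevertheless requires an exact formula, at least on some interval.

Sections 1.1 and 1.2 state the results. Sections 2 and 3 pass from Boolean to real inputs. Section 4 studies exact formulas, and section 5 deals with unbounded weights.

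### 1.1 Simulation requires a formula.

For $x\in\{0,1\}^{2n}$ let $[x]=\sum_i x_i-n$. Let $\gamma$ be defined on an open interval $I$, and set

$$A_\gamma=\{u\in I^2\times\mathbb R^2:\ \gamma(u_1)+u_3\,\gamma(u_2)\ge u_4\}.$$

The language $L_n(\gamma)$ consists of the tuples $(x_0,\dots,x_4)$ of $2n$-bit strings with

$$[x_0]>0\qquad\text{and}\qquad \frac1{[x_0]}\big([x_1],\dots,[x_4]\big)\in A_\gamma .$$

Two $\gamma$-gates and a constant number of algebraic gates recognize it.

**Theorem 1.1** *Let $\Gamma$ be a finite set of elementary gates. Let $\gamma$ be continuous on $I$ and not $\Gamma$-expressible on any open subinterval.*

**(a)** *The minimal size of a $\Gamma$-circuit for $L_n(\gamma)$ tends to infinity with $n$.*

**(b)** *If $I=(0,\infty)$ and $\gamma$ is twice continuously differentiable, then $\Gamma$ does not simulate $\{\gamma\}$. The simulation already fails for $\{\gamma\}$-circuits of size 11.*

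Conversely, if $\gamma$ is $\Gamma$-expressible on $J$, then $\Gamma$ and finitely many algebraic gates simulate the restriction of $\gamma$ to $J$, by substitution.

The multiplier $u_3$ matters. One exponential gate and algebraic gates suffice to decide $\ln u_1\ge u_4$, and also $\ln u_1+\ln u_2\ge u_4$.

### 1.2 The sigmoid, the logarithm and roots.

Let $\Lambda(\Gamma)$ be the ring generated by $\mathbb Q$ and the exponents $\beta$ of the gates $t^\beta$ in $\Gamma$.

**Theorem 1.2** *Let $\Gamma$ be a finite set of elementary gates and let $\gamma$ be one of the gates in the table. Then $\Gamma$, extended by a suitable finite set of algebraic gates, simulates $\{\gamma\}$ if and only if the stated condition holds.*

| $\gamma$ | Condition |
|---|---|
| $\sigma$ or $\exp$ | $\Gamma$ contains $\sigma$ or $\exp$ |
| $\ln$ | $\Gamma$ contains $\ln$ |
| $t^\alpha$, $\alpha$ irrational | $\alpha\in\Lambda(\Gamma)$, or $\Gamma$ contains $\ln$ and one of $\sigma,\exp$ |

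The equivalence class of DasGupta and Schnitger therefore splits, even with algebraic gates available:

- The sigmoid simulates neither the logarithm nor any irrational root, and none of these simulates the sigmoid.
- $t^{\sqrt2}$ and $t^{1/\sqrt2}$ simulate each other, whereas $t^\pi$ and $t^{1/\pi}$ are incomparable.
- The gates $t^\pi,t^{\pi^2},t^{\pi^4},\dots$ form a strictly descending chain.
- Algebraically independent exponents give continuum many pairwise incomparable gates.

This does not conflict with their theorem, since our circuits of size 11 have no common bound on their weights.

Earlier Boolean separations of activation functions in this model have a piecewise linear gate on the weaker side. See (Maass *et al.*, 1991; DasGupta and Schnitger, 1992, 1996; Koiran, 1996) for thresholds, and (Vardi *et al.*, 2021; Li *et al.*, 2026) for ReLU gates. In the different model of graph neural networks, Khalife and Basu (2023) use transcendence to separate the sigmoid from piecewise polynomials.

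Theorem 1.2 needs lower bounds *against* transcendental gates with unrestricted weights. The known bounds for such sigmoidal circuits are $\Omega(n^{1/4})$ (Koiran, 1996) and, in depth two, $\Omega(n/\log n)$ (Li *et al.*, 2026). Both use the VC-dimension of the subfunctions obtained by fixing some inputs. That method cannot prove Theorem 1.2: for bounded-size elementary circuits this dimension is bounded, by (Wilkie, 1996) and (Laskowski, 1992). First-order definability does not suffice either, since $\exp$ and $\ln$ define each other, as do $t^\pi$ and $t^{1/\pi}$.

## 2 Definable Sets and Sums of Vectors.

*Definable* means first-order definable, with real parameters, in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. All elementary gates are definable. The structure $\mathbb R_{\exp}$ is o-minimal (Wilkie, 1996): its definable subsets of $\mathbb R$ are finite unions of points and intervals. We use the following standard consequences (van den Dries, 1998).

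- Definable sets split into finitely many $C^1$ cells, on which a given definable function may be taken to be $C^1$.
- A definable subset of $\mathbb R^r$ has empty interior if and only if it is nowhere dense, if and only if its dimension is below $r$.
- Projections do not increase dimension, and $\dim(\overline S\setminus S)<\dim S$ for non-empty definable $S$.
- The members of a definable family have a bounded number of connected components.
- From a definable family of non-empty sets one can choose points by a definable function.

For a list $B$ of at most $s$ vectors in $\mathbb R^r$, put $W(B)=\{\sum_{b\in B}c_bb:|c_b|\le1\}$.

**Definition 2.1** *A sequence $B_1,B_2,\dots$ of such lists is decreasing if every list spans $\mathbb R^r$ and $B_j\subseteq W(B_i)$ for $i\le j$. A selection from some of the lists is a sum of at most one vector from each.*

The next lemma is of Littlewood–Offord type. Fox, Kwan and Spink (2023) studied when a random sum lies in a definable set. We need a sum that keeps a prescribed distance from the set. The counting along chains goes back to (Erdős, 1945).

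**Lemma 2.1** *Let $\mathcal Z$ be a definable family of nowhere dense subsets of $\mathbb R^r$, and let $s,\rho\ge1$ be integers. There is a $T$ such that, for every $Z\in\mathcal Z$ and every decreasing sequence $B_1,\dots,B_{T+1}$, some selection $Y$ from $B_1,\dots,B_T$ satisfies*

$$\big(Y+\rho W(B_{T+1})\big)\cap Z=\emptyset .$$

**Proof.** We use induction on $r$. For $r=0$ the set $Z$ is empty. Let $r\ge1$, and replace every $Z$ by its closure. Let $N\ge1$ bound the number of components of $Z\cap U$, where $U$ is the interior of any translate of any multiple of any $W(B)$. Set

$$m=N(2\rho s^2+1),\qquad \rho'=Nm+\rho s+1 .$$

We will take $T=T'+Nm$, with $T'$ chosen below. Call the $Nm$ lists preceding $B_{T+1}$ *late*.

*The exceptional set.* Let $Z^\circ$ be the set of points near which $Z$ is a $C^1$ hypersurface. Cell decomposition gives $\dim(Z\setminus Z^\circ)\le r-2$. For a normal vector $\nu$ at $z\in Z^\circ$ put

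$$h(\nu)=\max_{b\in B_{T+1}}|\nu\cdot b|>0 .$$

Call a vector $v$ *steep at $z$* if $|\nu\cdot v|\ge h(\nu)/s$. Since the sequence is decreasing, every late list contains a vector that is steep at $z$.

For each vector in a late list, take the boundary, relative to $Z^\circ$, of the set where it is steep. Let $Z'$ be the union of these boundaries and $Z\setminus Z^\circ$. Then $\dim Z'\le r-2$. Moreover $Z'$ ranges over a definable family that depends only on $\mathcal Z$, $s$ and $\rho$.

Delete the last coordinate. The image of $Z'$ is nowhere dense in $\mathbb R^{r-1}$, and the images of the lists form a decreasing sequence. Let $T'$ be given by the induction hypothesis for this family, $s$ and $\rho'$. We obtain a selection $Y'$ from $B_1,\dots,B_{T'}$ such that the interior $U$ of $Y'+\rho'W(B_{T'+1})$ misses $Z'$. By the choice of $\rho'$, the set $U$ contains $Y'+Y''+\rho W(B_{T+1})$ for every selection $Y''$ from the late lists.

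*The remaining components.* Each component $S$ of $Z\cap U$ is a connected $C^1$ hypersurface that is closed in the convex set $U$. Such a hypersurface separates $U$ into two sides (Hirsch, 1976, chapter 4). Let $\nu$ be the unit normal field pointing to one side. If $\nu\cdot d>0$ throughout $S$, then a line of direction $d$ meets $S$ at most once, because all its crossings go the same way.

Assign $m$ late lists to each component, with no list assigned twice. Steepness is constant on $S$, so from the lists of $S$ we can pick vectors $v_1,\dots,v_m$ that are steep on all of $S$. The sign $\varepsilon_i$ of $\nu\cdot v_i$ is constant on $S$. Each of the vectors

$$Y_{S,j}=\sum_{i:\,\varepsilon_i<0}v_i+\sum_{i\le j}\varepsilon_iv_i\qquad(0\le j\le m)$$

is a selection. Choose the indices $j(S)$ independently and uniformly, and put $Y=Y'+\sum_SY_{S,j(S)}$.

Fix the indices of all components other than $S$. Suppose that $Y+\rho W(B_{T+1})$ meets $S$ for two values $j<j'$ of $j(S)$. The difference $d$ of the two points of $S$ satisfies

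$$\nu\cdot d\ \ge\ h(\nu)\Big(\frac{j'-j}{s}-2\rho s\Big)$$

throughout $S$. Hence $j'-j\le2\rho s^2$. So $S$ is met with probability at most $(2\rho s^2+1)/(m+1)<1/N$, and some choice avoids all components. ♠

## 3 From Boolean to Real Inputs.

For $A\subseteq\mathbb R^r$, let $L_{m,n}(A)$ be the set of tuples $(x_1,\dots,x_r)$ of $2n$-bit strings with $\frac1m([x_1],\dots,[x_r])\in A$.

**Theorem 3.1** *Let $\Gamma$ be a finite set of definable gates. Fix $A$, $m$ and $s_0$, and assume that $L_{m,n}(A)$ has a $\Gamma$-circuit of size at most $s_0$ for infinitely many $n$. Then, for every finite $P\subseteq\frac1m\mathbb Z^r$, some $\Gamma$-circuit of size at most $s_0$ with $r$ real inputs decides membership in $A$ correctly on $P$.*

**Proof.** Let $s$ bound the number of weighted sums in a circuit of size $s_0$. Given such a circuit, let $w_j\in\mathbb R^s$ list the weights of input position $j$. The answer is $F(z)$, where $z$ is the sum of the $w_j$ over the positions set to 1. The function $F:\mathbb R^s\to\{0,1\}$ belongs to a definable family that is independent of $n$.

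Write the points of $P$ as $a/m$ with $|a_i|\le q$, where $q\ge1$, and put $\rho=2qr$. For a subspace $V\subseteq\mathbb R^s$ and any $|P|$ points $z_a\in\mathbb R^s$, consider the set $Z$ of points of $V$ at which one of the functions

$$V\ni y\mapsto F(z_a+y)$$

is not locally constant. In coordinates on $V$, these sets form one definable family of nowhere dense sets for each value of $\dim V$. Choose $T$ so that Lemma 2.1 holds for all these families. Now take a circuit for $L_{m,n}(A)$ with $n$ large compared with $s,T,q$.

We perform $(s+1)(T+1)$ rounds. In each round, consider all differences $w_j-w_{j'}$, where $j,j'$ are unused positions in the same string. Among them choose a basis $B$ of their span that has maximal volume. By Cramer's rule, all the differences under consideration lie in $W(B)$. Mark the at most $2s$ positions involved in $B$ as used.

The pairs $\{j,j'\}$ belonging to $B$ form a forest, since $B$ is linearly independent. Assign bits to these positions so that the two members of every pair differ. After changing signs in $B$, swapping the bits of one pair adds the corresponding vector of $B$ to $z$. A swap leaves every $[x_i]$ unchanged.

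The spans can only shrink from round to round. Hence some $T+1$ consecutive rounds have the same span $V$. Their bases $B_1,\dots,B_{T+1}$ form a decreasing sequence in $V$.

In each string reserve $2q$ unused *data positions* and set them to 0. Let $p_i$ be the weight vector of one data position of $x_i$. Fill the remaining positions so that every $[x_i]$ equals $-q$, and let $z^*$ be the resulting value of $z$. Put

$$z_a=z^*+\sum_i(a_i+q)p_i ,$$

and let $Y$ be the selection that Lemma 2.1 provides for the corresponding set $Z$.

Carry out the swaps that realize $Y$. They involve disjoint positions, since each round contributes at most one. Then set $a_i+q$ data positions of $x_i$ to 1. The resulting input has $[x_i]=a_i$, and its vector $z$ is $z_a+Y+e_a$. Here $e_a$ is a sum of at most $\rho$ differences of weight vectors of data positions, so $e_a\in\rho W(B_{T+1})$.

The convex set $Y+\rho W(B_{T+1})$ misses $Z$, and therefore $F(z_a+Y+e_a)=F(z_a+Y)$. Consequently

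$$u\mapsto F\Big(z^*+Y+\sum_i(mu_i+q)p_i\Big)$$

is correct on $P$. It is computed by the given circuit with new input weights and thresholds. ♠

## 4 Formulas at a Generic Point.

Since $\sigma$ and $\exp$ express each other with algebraic gates, we replace $\sigma$ by $\exp$ in $\Gamma$ from now on. We call $\exp$, $\ln$ and the powers *transcendental* gates.

For $S\subseteq\mathbb R$, let $\operatorname{dcl}(S)$ be the set of reals definable with parameters from $S$. It is a real closed field, and it is countable if $S$ is. In this section $C=\operatorname{dcl}(C)$ is countable and contains all exponents under discussion, and $p$ is a real number outside $C$.

By o-minimality, a set definable over $C$ that contains $p$ contains a neighborhood of $p$. Hence the rule $D(f(p))=f'(p)$, for $f$ definable over $C$, gives a derivation of $\mathbb D=\operatorname{dcl}(C,p)$ with kernel $C$. Combining such derivations with the method of (Ax, 1971) is a known approach to non-definability; compare (Bianconi, 1997).

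Regard $G=\mathbb D^{>0}/C^{>0}$ as a vector space over $\mathbb Q$, and write $\langle y\rangle$ for the class of $y$. To a gate application $y=g(b)$, with $b$ in the domain of $g$, we attach $\mu\in C\otimes_{\mathbb Q}G$, $e\in\mathbb D$ and a Kähler differential $\omega\in\Omega_{\mathbb D/C}$:

| $g$ | $\mu$ | $e$ | $\omega$ |
|---|---|---|---|
| $\exp$ | $\langle y\rangle$ | $b$ | $dy/y-db$ |
| $\ln$ | $\langle b\rangle$ | $y$ | $db/b-dy$ |
| $t^\beta$ | $\langle y\rangle-\beta\langle b\rangle$ | $0$ | $dy/y-\beta\,db/b$ |

By the chain rule $\omega$ vanishes on $D$. Equivalently, the $C$-linear map $\langle z\rangle\mapsto Dz/z$ sends $\mu$ to $De$.

**Definition 4.1** *A tower is a sequence of applications $y_j=g_j(b_j)$ of transcendental gates in which $b_j$ is algebraic, and $y_j$ is transcendental, over $C(p,y_1,\dots,y_{j-1})$.*

The next lemma and proposition are variants of classical structure theorems (Ax, 1971; Rosenlicht, 1976; Risch, 1979). We prove the forms that we need.

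**Lemma 4.1** *Let $y_1,\dots,y_m$ be a tower. Let $y=g(b)$ for a transcendental gate $g$, with $b$ and $y$ algebraic over $C(p,y_1,\dots,y_m)$. Then there are $c_j\in C$ with*

$$\mu=\sum_jc_j\mu_j\qquad\text{and}\qquad e-\sum_jc_je_j\in C .$$

**Proof.** All the forms lie in the span of $dp,dy_1,\dots,dy_m$. The forms in this span that vanish on $D$ make up a space of dimension $m$. The $\omega_j$ are triangular in the $dy_j$, so they are a basis of that space. Thus $\omega=\sum c_j\omega_j$ with $c_j\in\mathbb D$.

The Lie derivative $f\,dh\mapsto Df\,dh+f\,d(Dh)$ sends $\omega$ to $d(\omega(D))=0$, and likewise each $\omega_j$. Hence $\sum(Dc_j)\omega_j=0$, and $c_j\in C$.

Write $\mu-\sum c_j\mu_j=\sum r_i\langle z_i\rangle$, with $r_i\in C$ linearly independent over $\mathbb Q$. Put $v=e-\sum c_je_j$. Then $\sum r_i\,dz_i/z_i=dv$. By (Rosenlicht, 1976, Proposition 4), such an identity forces $v$ and all $z_i$ to be algebraic over $C$. So they lie in $C$. ♠

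**Proposition 4.1** *If a gate $\gamma$ from the table in Theorem 1.2 is $\Gamma$-expressible on an open interval, then its condition in the table holds.*

**Proof.** We may assume $\gamma\ne\sigma$. Let $C$ contain all parameters of the circuit, and choose $p\notin C$ in the interval. Then $\gamma(p)$ is algebraic over $C(p,y_1,\dots,y_m)$ for a tower with gates from $\Gamma$. Apply Lemma 4.1 to $y=\gamma(p)$. Let $G_j\subseteq G$ consist of the classes of numbers algebraic over $C(p,y_1,\dots,y_j)$. Note that $\langle y_j\rangle\notin G_{j-1}$.

*Case 1: $\gamma=\exp$ and $\exp\notin\Gamma$.* Here $e=p$, and each $e_j$ is $y_j$ or 0. The relation $p-\sum c_je_j\in C$ contradicts algebraic independence.

*Case 2: $\gamma=\ln$ and $\ln\notin\Gamma$.* We have $\langle p\rangle=\sum c_j\mu_j$. Not all $c_j$ vanish, and the last non-zero one gives $\langle y_j\rangle\in G_{j-1}$, a contradiction.

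*Case 3: $\gamma=t^\alpha$, and $\Gamma$ lacks $\exp$ or $\ln$.* If the tower has logarithmic steps, then it has no exponential ones. In that event $\sum c_je_j\in C$ forces $c_j=0$ at all logarithmic steps.

Define a $\mathbb Q$-linear map $\varphi:G\to\Lambda(\Gamma)$ by successive extension along $G_0\subset G_1\subset\cdots$. Require $\varphi\langle p\rangle=1$, require $\varphi\langle y_j\rangle=\beta_j\varphi\langle b_j\rangle$ at a step with gate $t^{\beta_j}$, and require $\varphi\langle y_j\rangle=0$ at the other steps. The $C$-linear extension of $\varphi$ kills every $c_j\mu_j$, and therefore kills $\mu$. Thus $\alpha=\varphi\langle p^\alpha\rangle\in\Lambda(\Gamma)$. ♠

We now come to the reason for the multiplier $u_3$. Informally, a formula in two variables that vanishes along an algebraically generic line must also vanish next to the line.

**Lemma 4.2** *Let $E\subseteq C$ be a real closed field that contains the exponents of $\Gamma$ and is closed under its transcendental gates. Let $a_1,a_2\in C$ be algebraically independent over $E$, and put $w=a_1+pa_2$. Then there is a real closed field $\mathcal K$ of germs of real-analytic functions at $(p,w)\in\mathbb R^2$ that contains $E$ and both coordinate functions and is closed under the transcendental gates of $\Gamma$.*

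The point is that $\mathcal K$ is a *field*: a germ in $\mathcal K$ that vanishes at $(p,w)$ is zero.

**Proof.** Write $\bar f$ for the value of a germ $f$ at $(p,w)$. We build countable fields of germs $\mathcal K_0\subset\mathcal K_1\subset\cdots$, with fields of values $K_j$.

Given a field of germs, the germs algebraic over it again form a field. By the implicit function theorem, applied to minimal polynomials, every real number algebraic over the old values occurs as a new value. We call this operation *closing*.

The numbers $p,w,a_2$ are algebraically independent over $E$. So the rational functions over $E$ form a field of germs at $(p,w)$. Close it to obtain $\mathcal K_0$.

Suppose that $f\in\mathcal K_{j-1}$ and $y_j=g(\bar f)\notin K_{j-1}$ for a transcendental gate $g\in\Gamma$. Then no non-zero polynomial in $g(f)$ over $\mathcal K_{j-1}$ vanishes at $(p,w)$. Adjoin $g(f)$ and close to obtain $\mathcal K_j$. Schedule the steps so that every pair $(g,f)$ is eventually considered, and let $\mathcal K$ be the union. Its field of values is closed under the gates.

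Two properties are preserved at every step:

1. $\mathcal K_j$ is closed under the partial derivatives $\partial_1,\partial_2$.
2. Each germ in $\mathcal K_j$ is definable over $E$, and takes values in $E$ at all rational points near $(p,w)$.

*Claim.* Assume that $y_1,\dots,y_m$ is a tower. Let $f\in\mathcal K_m$, let $g\in\Gamma$ be transcendental, and let $y=g(\bar f)$ be algebraic over $C(p,y_1,\dots,y_m)$. Then $g(f)\in\mathcal K_m$.

Since $y_{m+1}\notin K_m$, the claim shows by induction that all the $y_j$ form a tower. It then shows that $\mathcal K$ is closed under the gates. It remains to prove the claim.

The numbers $y_1,\dots,y_m$ are algebraically independent over $C(p)$, which contains $E(p,w,a_2)$. Hence $p,w,a_2,y_1,\dots,y_m$ are algebraically independent over $E$, and

$$a_2\notin K_m. \tag{1}$$

Apply Lemma 4.1. If $g$ is $\exp$ or a power, then $\langle y\rangle$ lies in the $C$-span of the classes of $K_m^{>0}$, and so in their $\mathbb Q$-span. Thus $y/\bar f_1\in C$ for some non-zero $f_1\in\mathcal K_m$. Put $h=g(f)/f_1$.

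If $g=\ln$, then $\mu$ and all $\mu_j$ lie in $E\otimes G$. Applying an $E$-linear projection $C\to E$ gives $\mu=\sum c_j'\mu_j$ with $c_j'\in E$. The map $\langle z\rangle\mapsto Dz/z$ turns this into $Dy=\sum c_j'De_j$. Thus $y-\bar f_1\in C$ for the germ $f_1\in\mathcal K_m$ with value $\sum c_j'e_j$. Put $h=g(f)-f_1$.

In both cases $\bar h\in C$. Since $Dp=1$ and $Dw=a_2$, we obtain

$$0=D\bar h=\overline{\partial_1h}+a_2\,\overline{\partial_2h}.$$

The germs $\partial_ih/h$ in the first case, and $\partial_ih$ in the second, belong to $\mathcal K_m$. By (1) both have value 0, so both are zero. Thus $h$ is constant. Evaluating at a nearby rational point shows that the constant lies in $E$. Hence $g(f)\in\mathcal K_m$. ♠

## 5 A Lower Bound for Unrestricted Weights.

The weights produced by Theorem 3.1 depend on $P$ and need not converge. We handle them by expanding them in transseries. Van den Dries, Macintyre and Marker (1997) introduced the use of these series to prove that certain definitions and formulas cannot exist. We recall the construction; see also (Aschenbrenner *et al.*, 2017, Appendix A).

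For an ordered field $k$ and an ordered abelian group $M$ of monomials, $k[[M]]$ is the field of formal sums $\sum c_{\mathfrak m}\mathfrak m$ with reverse well-ordered support. It is ordered by leading coefficients, and it is real closed if $k$ is real closed and $M$ is divisible. A series is *purely large* if all its monomials exceed 1.

Let $X_0=X$ be an infinite variable, and let $X_{N+1}=\exp X_N$ for $N\in\mathbb Z$. For a field $k\subseteq\mathbb R$ put

$$M_{N,0}(k)=\{X_N^r:r\in k\},$$

$$M_{N,i+1}(k)=\{X_N^r\exp g:\ r\in k,\ g\in k[[M_{N,i}(k)]]\text{ purely large}\}.$$

These monomials are ordered first by $g$ and then by $r$. Let $\mathbb T_N(k)=\bigcup_ik[[M_{N,i}(k)]]$. Then $\mathbb T_{N+1}(k)\subseteq\mathbb T_N(k)$, and $\mathbb T=\bigcup_N\mathbb T_N(\mathbb R)$ is the field of transseries. We use three facts.

**(T1)** $\mathbb T$ is an elementary extension of $\mathbb R_{\exp}$ (van den Dries *et al.*, 1997). For infinitesimal $\varepsilon$, the elements $\exp\varepsilon$, $\ln(1+\varepsilon)$ and $(1+\varepsilon)^\beta$ are given by their Taylor series.

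**(T2)** The $X_N$ are cofinal in $\mathbb T$. Substituting $\exp X$ for $X$ is an automorphism that fixes $\mathbb R$, commutes with $\exp$, and maps $\mathbb T_N(k)$ onto $\mathbb T_{N+1}(k)$.

**(T3)** Every transseries lies in $\mathbb T_N(k)$ for some $N$ and some countable $k$.

For (T3) it suffices that all supports are countable. Here is the argument, which goes back to (Esterle, 1977). Call an ordered set *short* if each monotone $\omega_1$-sequence in it is eventually constant. Let $M$ be short, and suppose that $(f_\xi)$ is non-decreasing in $\mathbb R[[M]]$ and not eventually constant. The leading monomial of $f_\zeta-f_\xi$ is non-decreasing in $\zeta$, so it settles at some $\mathfrak m_\xi$. The $\mathfrak m_\xi$ are non-increasing, so they settle at some $\mathfrak m$. From then on the coefficients of $\mathfrak m$ in $f_\xi$ are non-decreasing and not eventually constant, which is impossible in $\mathbb R$. So $\mathbb R[[M]]$ is short. By induction every $M_{N,i}(\mathbb R)$ is short, and its reverse well-ordered subsets are countable.

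**Lemma 5.1** *Let $k_0\subseteq k$ be real closed subfields of $\mathbb R$. Assume that $k_0$ contains the exponents and defining parameters of the gates of $\Gamma$, and that $k$ is closed under its transcendental gates. Let $\iota$ be a ring homomorphism from $k$ to the real power series in $1/X$. Assume that $\iota$ fixes $k_0$, that it commutes with the transcendental gates of $\Gamma$, and that $\iota(c)$ has constant term $c$.*

*Then a $\Gamma$-circuit of size at most $s$, with weights and thresholds in $\mathbb T_{s+2}(k_0)$, gives the same answer on $z\in k^r$ as on $\iota(z)$.*

**Proof.** We extend $\iota$ to $\mathbb T_2(k)$ by the recursion

$$\iota(X_2^r\exp g)=\exp\big(\iota(r)X_1+\iota(g)\big),\qquad \iota\Big(\sum c_{\mathfrak m}\mathfrak m\Big)=\sum\iota(c_{\mathfrak m})\,\iota(\mathfrak m).$$

To justify this, we show by induction on $i$ that $\iota$ is a group homomorphism from $M_{2,i}(k)$ to $M_{0,i+2}(\mathbb R)$ with

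$$\mathfrak m>1\ \Longrightarrow\ \iota(\mathfrak m)>X_1^j\quad\text{for all }j\in\mathbb N. \tag{2}$$

For $i=0$ this holds because $\iota(r)X_1$ is purely large with leading term $rX_1$.

Assume it for $i$. By (2), the monomials $X^{-j}\iota(\mathfrak m)$ are ordered first by $\mathfrak m$ and then by $-j$. So the second formula gives a series with reverse well-ordered support. It defines an embedding of ordered fields on $k[[M_{2,i}(k)]]$. This embedding respects infinite sums, and it preserves both purely large and infinitesimal series.

The first formula therefore defines a homomorphism from $M_{2,i+1}(k)$ to $M_{0,i+3}(\mathbb R)$. If $g>0$ is purely large, then $\iota(r)X_1+\iota(g)>X_1$ by (2). Together with the case $g=0$, this gives (2) for $i+1$.

The extended map fixes $\mathbb T_2(k_0)$. As an embedding of real closed fields over $k_0$, it commutes with the algebraic gates of $\Gamma$, by Tarski's quantifier elimination. These gates also preserve each $\mathbb T_N(k)$.

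Now let $N\ge2$ and $f\in\mathbb T_{N+1}(k)$. Write $f=g+c+\varepsilon$, with $g$ purely large, $c\in k$ and $\varepsilon$ infinitesimal. Then

$$\exp f=\exp(g)\,e^c\exp\varepsilon .$$

If $f>0$, we can instead write $f=c\exp(g)(1+\varepsilon)$, with $c\in k^{>0}$, with $g\in\mathbb T_N(k)$ purely large, and with $\varepsilon$ infinitesimal. Then

$$\ln f=g+\ln c+\ln(1+\varepsilon),\qquad f^\beta=c^\beta\exp(\beta g)(1+\varepsilon)^\beta .$$

In each formula, the only transcendental operation applied to a real coefficient is the gate itself. Hence each transcendental gate of $\Gamma$ maps $\mathbb T_{N+1}(k)$ into $\mathbb T_N(k)$ and commutes with $\iota$ there.

So the whole computation on $z$ takes place in $\mathbb T_2(k)$, and $\iota$ carries it to the computation on $\iota(z)$. The sign at the sink is preserved. ♠

**Proof of Theorem 1.1.** Put $A=A_\gamma$. We prove the following statement.

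$(\ast)$ *For every $s$ there is an $m$ such that, for all large $n$, the language $L_{m,n}(A)$ has no $\Gamma$-circuit of size at most $s$.*

Assume that $(\ast)$ fails for $s$. By Theorem 3.1, every finite subset of $\mathbb Q^4$ is classified correctly by some circuit of size at most $s$. There are only finitely many architectures of this size, so one of them works for all finite subsets. Let $A_\theta\subseteq\mathbb R^4$ be the set that it accepts with weights and thresholds $\theta$.

*Step 1: $\gamma$ is definable.* By compactness, some $\theta^*$ in an elementary extension of $\mathbb R_{\exp}$ classifies all of $\mathbb Q^4$ correctly. The real points of a set definable in such an extension form a definable set (Marker and Steinhorn, 1994). Hence some definable $B\subseteq\mathbb R^4$ agrees with $A$ on $\mathbb Q^4$.

The boundary of $B$ is nowhere dense and $\gamma$ is continuous. So, within $I^2\times\mathbb R^2$, the set $A$ is the closure of the interior of $B$. Thus $A$ and $\gamma$ are definable.

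*Step 2: a curve of weights.* For every $t\ge1$ there is a $\theta$ such that the error set $A_\theta\triangle A$ contains no cube of side $1/t$ inside $[-t,t]^4$. Indeed, it suffices to be correct on a fine grid. Choose such a $\theta(t)$ definably.

For each $z$, membership in $A_{\theta(t)}$ is eventually constant in $t$. Let $Z$ be the definable set of points that are eventually misclassified. The time after which $z\in Z$ stays misclassified is a definable function of $z$. If $Z$ had interior, this function would be bounded on some cube, contradicting the choice of $\theta(t)$. So $\dim Z\le3$.

*Step 3: a generic boundary point.* By (T1) we can evaluate $\theta$ at $X$. Choose a countable $k_0=\operatorname{dcl}(k_0)$ over which $\gamma$, $\theta$ and the gates are defined, and which contains the parameters required in Lemma 5.1. By (T3) we may assume that $\theta(X)$ has coordinates in some $\mathbb T_N(k_0)$. By (T2), the coordinates of $\theta(X_M)$ lie in $\mathbb T_{s+2}(k_0)$ for all large $M$.

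Choose $u_1\in I\setminus k_0$, then $u_2\in I\setminus\operatorname{dcl}(k_0,u_1)$, and then $p\notin C:=\operatorname{dcl}(k_0,u_1,u_2)$. By the exchange property of $\operatorname{dcl}$, also $u_1\notin\operatorname{dcl}(k_0,u_2)$. Put

$$a_i=\gamma(u_i),\qquad w=a_1+pa_2,\qquad z=(u_1,u_2,p,w).$$

The triples over which $Z$ has an infinite fiber form a set of dimension at most 2 that is definable over $k_0$. The triple $(u_1,u_2,p)$ lies in no such set. Hence for every small $\eta>0$, and all $t$ large in terms of $\eta$, the circuit with weights $\theta(t)$ accepts $(u_1,u_2,p,w-\eta)$ and rejects $(u_1,u_2,p,w+\eta)$.

This is a first-order statement, so it holds in $\mathbb T$. Taking $\eta=1/X$, we find that for all large $M$,

$$\text{the circuit with weights }\theta(X_M)\text{ answers differently on the two points }(u_1,u_2,p,w\pm1/X). \tag{3}$$

*Step 4: the contradiction.* Let $E\subseteq C$ be the smallest real closed subfield of $\mathbb R$ that contains $k_0,u_1,u_2$ and is closed under the transcendental gates of $\Gamma$. We claim that $a_1,a_2$ are algebraically independent over $E$.

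Otherwise one of them, say $a_1$, is algebraic over the field generated by $E$ and the other. Taking the $i$-th real root of a polynomial of fixed degree is an algebraic gate. So $\gamma(u_1)=f(u_1)$ for a circuit $f$ made of gates from $\Gamma$ and algebraic gates, with parameters in $\operatorname{dcl}(k_0,u_2)$. Since $u_1$ lies outside this field, $\gamma=f$ near $u_1$. This contradicts the hypothesis on $\gamma$.

Lemma 4.2 now provides a field of germs $\mathcal K$. Evaluation is an isomorphism from $\mathcal K$ onto its field of values $k$. For $f\in\mathcal K$, define $\iota_\pm(\bar f)$ as the Taylor series of $f(p,w\pm1/X)$ in $1/X$. Both maps satisfy the hypotheses of Lemma 5.1, and

$$\iota_\pm(z)=(u_1,u_2,p,w\pm1/X).$$

So for large $M$ both points receive the same answer as $z$. This contradicts (3) and proves $(\ast)$.

**(a)** For $n\ge m$, fixing $x_0$ with $[x_0]=m$ turns $L_n(\gamma)$ into $L_{m,n}(A)$. So (a) follows from $(\ast)$.

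**(b)** The function $\tilde\gamma(u)=\gamma(1+u^2)$ is continuous on $\mathbb R$. It is not $\Gamma$-expressible on any open interval, because the square root is algebraic. By $(\ast)$, the languages $L_{m,n}(A_{\tilde\gamma})$ need $\Gamma$-circuits of unbounded size.

Since $\gamma$ is not affine, there is a $t_0>0$ with $\gamma''(t_0)\ne0$. As in the squaring circuit of DasGupta and Schnitger, we use the locally uniform limit

$$\frac{\gamma(t_0+\varepsilon t)+\gamma(t_0-\varepsilon t)-2\gamma(t_0)}{\varepsilon^2\gamma''(t_0)}\ \longrightarrow\ t^2\qquad(\varepsilon\to0).$$

A square thus costs two gates, and a product costs four. So ten gates and a sink approximate

$$\Phi(u)=\tilde\gamma(u_1)+u_3\tilde\gamma(u_2)-u_4$$

arbitrarily well on any finite set. Given $m$ and $n$, choose $\delta>0$ such that no Boolean input gives $\Phi$ a value in $[-2\delta,0)$. Approximate $\Phi$ within $\delta$ and add $\delta$ at the sink. This circuit has size 11 and recognizes $L_{m,n}(A_{\tilde\gamma})$. ♠

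**Proof of Theorem 1.2.** Suppose that the condition holds. Then a fixed circuit computes $\gamma$ exactly, by the identities

$$e^t=\frac{\sigma(t)}{1-\sigma(t)},\qquad t^\alpha=\exp(\alpha\ln t),\qquad t^{\beta+\beta'}=t^\beta t^{\beta'},\qquad t^{\beta\beta'}=(t^\beta)^{\beta'},$$

together with the definition of $\sigma$, rational powers and a sign test for the domain. Substituting this circuit increases size by a constant factor.

Suppose that the condition fails. It still fails after algebraic gates are added to $\Gamma$. By Proposition 4.1, $\gamma$ is not expressible on any open interval. Theorem 1.1 (b), applied to $\gamma$ on $(0,\infty)$, rules out a simulation; its circuits evaluate $\gamma$ only at positive arguments. ♠

**Remark 5.1** Theorem 1.1 also applies to gates outside the table.

**(a)** The sigmoid does not simulate the softplus gate $\ln(1+e^t)$. To see this, start the tower in Case 2 of Proposition 4.1 with $y_1=e^p$. The same argument gives $\langle1+y_1\rangle=c_1\langle y_1\rangle$, which is impossible for transcendental $y_1$.

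**(b)** No finite set of elementary gates simulates the GELU gate. By Liouville's theorem, $\int e^{-t^2/2}dt$ has no elementary formula.

## 6 Conclusions and Open Problems.

Under an exponential Lipschitz-bound, the sigmoid, the logarithm and the roots can stand in for one another. Without that bound they cannot, even on Boolean inputs and with any overhead that depends only on size. Up to algebraic gates, the simulations that survive among them are exactly those given by the laws of exponents.

We leave three questions open.

- How fast does the size of sigmoidal circuits for $L_n(\ln)$ grow? Our proof is not effective.
- Theorem 3.1 holds, with the same proof, for gates definable in any o-minimal expansion of the real field. Does Theorem 1.1 extend to simulating gates such as $\arctan$ or GELU, if derivatives are admitted in formulas?
- What is the classification when no algebraic gates may be added? For instance, does $\{\exp\}$ simulate $\{\sigma\}$?
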